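\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Rd}{{\mathbb R}^d}
\newcommand{\Zd}{{\mathbb Z}^d}
\newcommand{\cG}{{\mathcal G}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Lower Bounds for Sampling with Small Gap]
{Lower Bounds for Sampling with Small Gap in Reproducing Kernel
Subspaces of $L^p({\mathbb R}^d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the sampling theorems of Nashed and Sun can be improved.
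They concern the range in $L^p(\Rd)$ of an idempotent integral operator whose
kernel has integrable off-diagonal decay and regularity. Let $\rho$ be the rate
of innovation of such a space, and let $1\le p<\infty$. For every real kernel we
show that the worst lower stability bound of weighted samples on sets with gap
$\delta$ is at most $\exp(-d\delta\rho^{1/d}/(32p))$. For
$\delta\rho^{1/d}\le 1/2$ this is optimal up to the constant in the exponent.
For real or complex kernels, the oscillation inequality behind these sampling
theorems forces oversampling by a factor of at least $(d/(96p))^d$, which is
optimal up to the constant $96$ when $p\le d$. The kernel condition $r_0<1$ of
their main theorem costs much more: the least oversampling factor compatible
with it is $\exp(\Theta(d^2))$. The condition can be relaxed to $r_0\le 1$, but
in no dimension can the constant $1$ be increased.
\end{abstract}

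\maketitle
\tableofcontents

\section{Introduction}

Many sampling theorems for irregular data say that a signal can be recovered
stably once the sampling set leaves no large holes. Such results are known for
band-limited signals \cite{beurling, groch92}, coorbit spaces \cite{fg89, fr05}
and shift-invariant spaces \cite{af98}. Nashed and Sun \cite{ns} proved them for
the range of an idempotent integral operator, a model that was developed further
in \cite{cjs, lsx, ps}. Here we ask how small the holes have to be in comparison
with the number of degrees of freedom of the signals. Our lower bounds hold for
every space in the model, in one case for every real space, and examples show
that their orders of growth in the dimension are correct.

\bigskip

Write $Q_s=[-s/2,s/2]^d$. For a continuous kernel $K$ on $\Rd\times\Rd$ put
\begin{align*}
k(u)&=\sup_{z\in\Rd}|K(z+u,z)|,\\
h_\delta(u)&=\sup_{z\in\Rd}\ \sup_{s,t\in Q_\delta}|K(z+u+s,z+t)-K(z+u,z)|,
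\end{align*}
and $r_1=\|k\|_1$, $r_0(\delta)=\|h_\delta\|_1$. We call $K\not\equiv0$
\emph{admissible} if
\begin{equation}\label{adm}
r_1<\infty,\qquad \lim_{\delta\to0}r_0(\delta)=0,\qquad
\int_{\Rd}K(x,z)K(z,y)\,dz=K(x,y).
\end{equation}
These are the assumptions of \cite{ns}. Continuity is no restriction: a
measurable kernel as in \cite{ns} agrees almost everywhere with its
self-composition, which is continuous and has no larger $r_1$ or $r_0(\delta)$.
The functions $k$ and $h_\delta$ are lower semicontinuous, and
\begin{equation}\label{kplus}
k_\delta^+(u):=\sup_{t\in Q_{2\delta}}k(u+t)\le k(u)+h_\delta(u).
\end{equation}
Hence $k$ is bounded, and its suprema over the cells of any cubic grid are
summable. The integral operator $T$ with kernel $K$ is an idempotent of norm at
most $r_1$ on every $L^p=L^p(\Rd)$. Our signal space is $V=TL^p$. Signals are
complex valued, but they may be taken real when $K$ is real.

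\bigskip

We measure the size of $V$ by its (upper) \emph{rate of innovation}
\begin{equation}\label{rho}
\rho=\limsup_{R\to\infty}\ \sup_{z\in\Rd}\ R^{-d}
\Big|\int_{z+Q_R}K(x,x)\,dx\Big|.
\end{equation}
For a shift-invariant space with orthonormal generators, $\rho$ is the number of
generators. Averages of this kind give the critical density in sampling theory
\cite{bvv, fghkr, landau}. A set $\Gamma\subset\Rd$ is
\emph{relatively separated} if the number of its points in a unit cube is
uniformly bounded. It has \emph{gap} $\delta$ if the cubes $\gamma+Q_\delta$,
$\gamma\in\Gamma$, cover $\Rd$. Such a set has density at least $\delta^{-d}$, so
we call $(\rho\delta^d)^{-1}$ the \emph{oversampling factor}. It is invariant
under dilations.

\bigskip

Three sufficient conditions for reconstruction from relatively separated sets
with gap $\delta$ appear in \cite{ns}, whose arXiv numbering we use. The sampling
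theorem and the approximation-projection algorithm (Theorems 2.1 and 3.1 there)
assume
\begin{equation}\label{cond.main}
r_0(\delta)<1.
\end{equation}
The frame algorithm (Theorem 4.1) assumes
\begin{equation}\label{cond.frame}
(2r_1+r_0(\delta))\,r_0(\delta)<1.
\end{equation}
With $\omega(x,y)=\sup_{t\in Q_\delta}|K(x+t,y)-K(x,y)|$, Theorem 2.3 assumes the
Schur condition
\begin{equation}\label{cond.schur}
\Big(\sup_x\|\omega(x,\cdot)\|_1\Big)^{1-1/p}
\Big(\sup_y\|\omega(\cdot,y)\|_1\Big)^{1/p}<1.
\end{equation}
That theorem also allows kernels with $r_1=\infty$, which we do not consider.
Put $\osc_\delta f(x)=\sup_{t\in Q_\delta}|f(x+t)-f(x)|$. Each of the three
conditions implies, with some $r<1$, the \emph{oscillation inequality}
\begin{equation}\label{cond.osc}
\|\osc_\delta f\|_p\le r\|f\|_p\quad\text{for all }f\in V.
\end{equation}
For $1\le p<\infty$ define the \emph{worst lower stability bound}
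\begin{equation}\label{Ap}
A_p(\delta)=\inf\ \|f\|_p^{-1}
\Big(\sum_{\gamma\in\Gamma}|f(\gamma)|^p\,\|u_\gamma\|_1\Big)^{1/p}.
\end{equation}
The infimum is over all nonzero $f\in V$, all relatively separated $\Gamma$ with
gap $\delta$, and all measurable partitions of unity $u_\gamma\ge0$ with
$\supp u_\gamma\subset\gamma+Q_\delta$. By \cite[Lemma 2.4]{ns},
\eqref{cond.osc} implies $A_p(\delta)\ge1-r$.

\bigskip

For band-limited signals with spectrum in a cube, the gaps allowed in
\cite{beurling, groch92} are of order $1/d$; see \cite{agh} for the role of the
dimension in these estimates. Other spaces behave better. For those in
Example \ref{plateau.ex}, every relatively separated set with gap slightly below
$\rho^{-1/d}$ is a stable sampling set. In Section \ref{stab.sec} we show that,
for real kernels, the stability bound must then be exponentially small in $d$:
\[
A_p(\delta)\le\exp\big(-d\delta\rho^{1/d}/(32p)\big).
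\]
This limits the conclusion of any sampling theorem based on the gap, whatever
its proof. We also show, for real or complex kernels, that \eqref{cond.osc}
requires $\delta\rho^{1/d}\le96pr/d$. The proofs use the Borsuk--Ulam theorem, in
the spirit of work on nonlinear spectra and Bernstein widths \cite{bg, gromov},
where the dimension is fixed. The main point here is the factor $d$ with an
absolute constant. It comes from combining a nonlinear smoothing with the fact
that $\ell^{1/2}$-balls contain few lattice points.

\bigskip

In Section \ref{kernel.sec} we show that \eqref{cond.main} and
\eqref{cond.frame} are far more expensive than \eqref{cond.schur}. The reason is
an uncertainty principle: every admissible kernel has $r_1\ge(4/3)^{d/2}$. The
closest earlier result that we know is Lieb's inequality \cite{lieb}, which gives
$r_1\ge2^{d/2}$ for the reproducing kernels of short-time Fourier transforms. Our
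bound follows from the sharp Young inequality \cite{beckner, bl}; the link
between Young's constant and the absence of idempotents goes back to
\cite{fournier}. We deduce that \eqref{cond.main} forces an oversampling factor
of at least $(2d)^d(4/3)^{d(d-2)/2}$. This equals $16$ for $d=2$ and exceeds
$10^{18}$ for $d=10$. The factor $2^{d^2/2+o(d^2)}$ can be achieved. We do not
determine the best constant in front of $d^2$.

\bigskip

One might hope to avoid this cost by allowing $r_0(\delta)$ to grow with $d$. In
Section \ref{threshold.sec} we rule this out. The condition $r_0(\delta)\le1$
suffices for stable sampling, while $r_0(\delta)<1+\varepsilon$ does not even
imply uniqueness. The convergence factor $r_0(\delta)$ of the
approximation-projection algorithm is also best possible. The Appendix contains
a dimension count and the two examples used for the converse statements.

\section{Stability of sampling with a given gap}\label{stab.sec}

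This section gives two bounds on the gap in terms of the rate of innovation.
Neither uses the size of $r_0(\delta)$ or $r_1$.

\begin{thm}\label{stab.tm}
Let $1\le p<\infty$, $\delta>0$, and let $K$ be a real admissible kernel. Then
\begin{equation}\label{stab.eq}
A_p(\delta)\le\exp\Big(-\frac{d\,\delta\,\rho^{1/d}}{32\,p}\Big).
\end{equation}
This remains true if \eqref{Ap} is restricted to sets with exactly one point in
each cell of a translated grid of mesh $\delta/2$, with equal weights
$(\delta/2)^d$. Conversely, for each $0<\delta\le1/2$ there is a real admissible
kernel with $\rho=1$ and $A_p(\delta)\ge\exp(-2d\delta/p)$.
\end{thm}

Thus, for a real kernel, a guarantee $A_p(\delta)\ge a$ with $0<a<1$ requires an
oversampling factor of at least $(d/(32p\log(1/a)))^d$. We do not know whether
\eqref{stab.eq} holds for complex kernels. The next theorem does hold for them.

\begin{thm}\label{osc.tm}
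Let $1\le p<\infty$, and let $K$ be an admissible kernel for which
\eqref{cond.osc} holds with $0<r\le1$. Then
\begin{equation}\label{osc.eq}
\delta\rho^{1/d}\le 96\,pr/d.
\end{equation}
Conversely, for $1\le p\le d$ there is a real admissible kernel with $\rho=1$
that satisfies \eqref{cond.schur} with $\delta=p/(24d)$.
\end{thm}

\begin{cor}\label{osc.cor}
Let $1\le p\le d$. The infimum of the oversampling factor over all admissible
kernels and gaps satisfying \eqref{cond.schur} lies between $(d/(96p))^d$ and
$(24d/p)^d$. The same is true for \eqref{cond.osc} with $r<1$.
\end{cor}

The converse statements are verified in Example \ref{plateau.ex}. For the bounds
we need a lemma and a proposition.

\begin{lem}\label{fourier.lem}
For $\lambda,\ell>0$ let
\[
S=\Big\{n\in\Zd:\ \sum_{j=1}^d|n_j|^{1/2}\le d\sqrt{\lambda\ell}\Big\}.
\]
Then $\#S\le e^{2d}(1+\lambda\ell)^d$. Let $G$ be a Lipschitz function on
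$\Rd/\ell\Zd$, and put $g=|G|^{-1/2}G$, with $g=0$ where $G=0$. If the Fourier
coefficients of $g$ vanish on $S$, then
\begin{equation}\label{fourier.eq}
\sum_{j=1}^d\|\partial_jG\|_1\ge\lambda d\,\|G\|_1.
\end{equation}
\end{lem}

\begin{proof}
With $\mu=2/\sqrt{\lambda\ell}$ we have
\[
\#S\le e^{2d}\Big(\sum_{m\in\ZZ}e^{-\mu\sqrt{|m|}}\Big)^d
\le e^{2d}(1+4\mu^{-2})^d=e^{2d}(1+\lambda\ell)^d.
\]
Suppose that \eqref{fourier.eq} fails. Use the normalized measure on the torus,
and assume $\|G\|_1=\|g\|_2^2=1$. For complex numbers $a,b$,
\[
\operatorname{Re}\big((|a|a-|b|b)\overline{(a-b)}\big)
=\tfrac12(|a|+|b|)\big(|a-b|^2+(|a|-|b|)^2\big)\ge\tfrac12|a-b|^3,
\]
so $|a-b|^2\le2\big||a|a-|b|b\big|$. Since $G=|g|g$, it follows for $t>0$ that
\[
\sum_n|\hat g(n)|^2\sum_j4\sin^2(\pi n_jt/\ell)
=\sum_j\|g(\cdot+te_j)-g\|_2^2\le d\min(2\lambda t,4).
\]
Integrate against $t^{-3/2}dt$ over $(0,\infty)$, using
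$\int_0^\infty4\sin^2(\pi\xi t)t^{-3/2}dt=4\pi|\xi|^{1/2}$. The right side gives
$8d\sqrt{2\lambda}$, and so
\[
\sum_n|\hat g(n)|^2\sum_j|n_j|^{1/2}
\le\frac{2\sqrt2}{\pi}\,d\sqrt{\lambda\ell}<d\sqrt{\lambda\ell}.
\]
This is impossible if $\hat g$ vanishes on $S$.
\end{proof}

Fix $\delta>0$ and write $F^\sharp(x)=\max_{x+Q_\delta}|F|$. A \emph{smoothing}
is a map $\cG$ from compactly supported continuous functions to Lipschitz
functions that is odd, is continuous in the uniform norm, and satisfies
$\supp\cG v\subset\supp v+Q_\delta$. It need not be linear. When $K$ is real we
may work with real functions throughout, and then $\cG$ need only map real
functions to real functions.

\begin{prop}\label{bu.prop}
Let $1\le p<\infty$, $0<\varepsilon<1$, let $K$ be admissible with $\rho>0$, and
let $\cG$ be a smoothing. Then there are $f\in V$ and a nonzero compactly
supported continuous function $v$ such that
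\begin{equation}\label{bu.eq}
\|(f-v)^\sharp\|_p\le\varepsilon\|v\|_p
\quad\text{and}\quad
\sum_{j=1}^d\|\partial_j\cG v\|_1\ge\frac d8\,\rho^{1/d}\,\|\cG v\|_1.
\end{equation}
\end{prop}

\begin{proof}
Put $\lambda=\rho^{1/d}/8$. For $L\ge100\delta$ let $C_a=La+Q_L$, $a\in\Zd$, and
let $C_a^*$ be the concentric cube of side $\ell=1.02L$. Choose
$0\le\theta_a\le1$ equal to $1$ on $C_a$, supported in the concentric cube of
side $1.01L$, and with Lipschitz constant $200/L$ for the maximum norm
$|\cdot|_\infty$. Set
\[
\|F\|_*=\Big(\sum_a\|F\|_{L^p(C_a)}^2\Big)^{1/2}.
\]
A translation increases this norm by a factor of at most $2^d$, so
$\|\kappa*F\|_*\le2^d\|\kappa\|_1\|F\|_*$.

\smallskip
\emph{Step 1: choice of $L$.} We use a commutator estimate as in
\cite{sjostrand}. For $F\in TL^2$ put $E_a=\theta_aF-T(\theta_aF)$. Since $F=TF$,
\[
E_a(x)=\int_{\Rd}K(x,y)\big(\theta_a(x)-\theta_a(y)\big)F(y)\,dy.
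\]
Let $\kappa(u)=k_\delta^+(u)\min\big(1,100(2|u|_\infty+\delta)/L\big)$. For
$t\in Q_\delta$, the difference $\theta_a(x+t)-\theta_a(y)$ vanishes unless $x$
or $y$ lies in $C_a^*$. Hence
\[
E_a^\sharp\le\chi_{C_a^*}\cdot(\kappa*|F|)+\kappa*(\chi_{C_a^*}|F|).
\]
Each $C_a^*$ is covered by $3^d$ of the cubes $C_b$, so the $\ell^2$-norm of
$(\|E_a^\sharp\|_p)_a$ is at most $3^d(2^d+1)\|\kappa\|_1\|F\|_*$. By dominated
convergence, $\|\kappa\|_1\to0$ as $L\to\infty$. We fix $L$ so large that
$1+\lambda\ell\le1.03\lambda L$ and
\begin{equation}\label{bu.1}
\sum_a\|E_a^\sharp\|_p^2\le\frac{\varepsilon^2}4\|F\|_*^2
\quad\text{for all }F\in TL^2.
\end{equation}

\smallskip
\emph{Step 2: a large subspace of concentrated signals.} For a nonnegative
function $q$ put $\|q\|_{\mathcal W}=\sum_a\sup_{C_a-C_0}q$. Young's inequality
on $\Zd$ gives
\begin{equation}\label{bu.2}
\sum_a\sup_{C_a}(q*|g|)^2\le\|q\|_{\mathcal W}^2\sum_a\|g\|_{L^1(C_a)}^2.
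\end{equation}
Since $|F|\le k*|F|$, the norms $\|F\|_*$ and $\|F\|_2$ are equivalent on $TL^2$,
with constants depending only on $K$, $L$ and $p$.

By Lemma \ref{count.lem}, there are cubes $Q$ of arbitrarily large side $R$ and
finite-dimensional spaces $X\subset L^2(Q)$ such that
$\dim X\ge0.98\rho R^d$ and $\|Tg\|_2\ge\|g\|_2/2$ on $X$. Put $W=TX$, so that
$\dim W=\dim X$. Let $I$ be the set of $a$ for which $C_a$ meets the cube of side
$1.01R$ concentric with $Q$. Let $k_R$ be the restriction of $k$ to
$\{|u|_\infty\ge R/200\}$. For $g\in X$ and $a\notin I$ we have
$|Tg|\le k_R*|g|$ on $C_a$, and $\|k_R\|_{\mathcal W}\to0$ as $R\to\infty$. By
\eqref{bu.2}, we can therefore fix $R$ so large that $\#I\le(1.02R/L)^d$ and
\begin{equation}\label{bu.3}
\sum_{a\in I}\|F\|_{L^p(C_a)}^2\ge\frac12\|F\|_*^2\quad\text{for all }F\in W.
\end{equation}

\smallskip
\emph{Step 3: the Borsuk--Ulam theorem.} For $F\in W$ and $a\in I$, the function
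$G_a=\cG(\theta_aF)$ is supported in $C_a^*$. It thus defines a Lipschitz
function on the torus of side $\ell$. Send $F$ to the Fourier coefficients of
$|G_a|^{-1/2}G_a$ with indices in the set $S$ of Lemma \ref{fourier.lem}, for all
$a\in I$. This map is odd and continuous. Its values lie in a space of dimension
$\#I\,\#S$ over the scalar field; in the real case this uses $S=-S$ and conjugate
symmetry. We have
\[
\#I\,\#S\le\big(1.02\cdot1.03\,e^2/8\big)^d\rho R^d<0.98\rho R^d\le\dim W.
\]
An odd continuous map from the unit sphere of $\RR^N$ into $\RR^{N-1}$ has a
zero. Hence our map vanishes at some nonzero $F\in W$.

By \eqref{bu.1} and \eqref{bu.3}, there is $a\in I$ with $\|F\|_{L^p(C_a)}>0$ and
$\|E_a^\sharp\|_p\le\varepsilon\|F\|_{L^p(C_a)}$. Take $v=\theta_aF$ and $f=Tv$.
The first inequality in \eqref{bu.eq} follows from $v-f=E_a$, and the second from
Lemma \ref{fourier.lem}.
\end{proof}

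Both theorems now follow by choosing suitable smoothings. In proving
\eqref{stab.eq} and \eqref{osc.eq} we may assume $\rho>0$.

\begin{proof}[Proof of Theorem \ref{stab.tm}]
Put $\tau=\delta/2$, $\beta=d\rho^{1/d}/16$ and
$v^\flat(x)=\min_{x+Q_\tau}|v|$. For a compactly supported continuous $F\ge0$ let
\[
m_s(x)=\min_{x+Q_s}F,\qquad D_F(x)=\int_0^\tau e^{\beta s}m_s(x)\,ds.
\]
If $y\in Q_\eta$, then $m_s(x+y)\ge m_{s+\eta}(x)$. Consequently
\[
D_F(x)-D_F(x+y)\le\int_0^\tau e^{\beta s}m_s(x)\,ds
-e^{-\beta\eta}\int_\eta^{\tau+\eta}e^{\beta s}m_s(x)\,ds.
\]
The right side is $O(\eta)$ uniformly in $x$, so $D_F$ is Lipschitz. Take the
supremum over $y\in Q_\eta$, divide by $\eta$, and let $\eta\to0$. At every point
of differentiability we obtain
\begin{equation}\label{stab.1}
\frac12\sum_j|\partial_jD_F|\le F-e^{\beta\tau}m_\tau+\beta D_F.
\end{equation}

For real $v$ with positive and negative parts $v_\pm$, define the smoothing
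$\cG v=D_{v_+^p}-D_{v_-^p}$. The two terms are never nonzero at the same point.
Since $v$ is real and cubes are connected,
\[
(v^\flat)^p(x)=\min_{x+Q_\tau}v_+^p+\min_{x+Q_\tau}v_-^p.
\]
Integrating \eqref{stab.1} for both terms gives
\[
\frac12\sum_j\|\partial_j\cG v\|_1
\le\|v\|_p^p-e^{\beta\tau}\|v^\flat\|_p^p+\beta\|\cG v\|_1.
\]
For the pair $f,v$ of Proposition \ref{bu.prop}, the left side is at least
$\beta\|\cG v\|_1$. Hence $\|v^\flat\|_p\le e^{-\beta\tau/p}\|v\|_p$. Also
$f^\flat\le v^\flat+(f-v)^\sharp$ and $\|f\|_p\ge(1-\varepsilon)\|v\|_p>0$, so
\begin{equation}\label{stab.2}
\|f^\flat\|_p\le\frac{e^{-\beta\tau/p}+\varepsilon}{1-\varepsilon}\,\|f\|_p.
\end{equation}

By averaging, there is $z$ with
$\tau^d\sum_{n\in\Zd}f^\flat(z+\tau n)^p\le\|f^\flat\|_p^p$. In the interior of
each cell $z+\tau n+Q_\tau$ choose a point $\gamma_n$ at which $|f|$ is so close
to its minimum that
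\[
\tau^d\sum_n|f(\gamma_n)|^p\le\|f^\flat\|_p^p+\varepsilon\|f\|_p^p.
\]
Each cell lies in $\gamma_n+Q_\delta$. Thus $\{\gamma_n\}$ has gap $\delta$, and
the indicators of the half-open cells are allowed in \eqref{Ap}. Letting
$\varepsilon\to0$ in \eqref{stab.2} proves \eqref{stab.eq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{osc.tm}]
For a compactly supported continuous $v$ put
\[
M_{\vartheta,s}(x)=\max_{x+Q_s}\operatorname{Re}(e^{-i\vartheta}v),\qquad
D_\vartheta=\int_0^\delta M_{\vartheta,s}\,ds,\qquad
u=\frac1{\pi\delta}\int_0^{2\pi}e^{i\vartheta}D_\vartheta\,d\vartheta.
\]
Thus $u(x)$ is an average of the Steiner points of the convex hulls of the sets
$v(x+Q_s)$. It is odd in $v$, and real if $v$ is real. We have
$v=\pi^{-1}\int_0^{2\pi}e^{i\vartheta}M_{\vartheta,0}\,d\vartheta$, and
$0\le M_{\vartheta,s}-M_{\vartheta,0}\le\osc_\delta v$ for $s\le\delta$. Since
$|\int_0^{2\pi}e^{i\vartheta}q(\vartheta)d\vartheta|\le2$ whenever $0\le q\le1$,
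\begin{equation}\label{osc.1}
|u-v|\le\frac2\pi\osc_\delta v.
\end{equation}
For $y\in Q_\eta$ we have $M_{\vartheta,s}(x+y)\le M_{\vartheta,s+\eta}(x)$. As in
\eqref{stab.1}, the functions $D_\vartheta$ are uniformly Lipschitz and satisfy
$\frac12\sum_j|\partial_jD_\vartheta|\le M_{\vartheta,\delta}-M_{\vartheta,0}$
almost everywhere. Hence
\[
\sum_j|\partial_ju|\le\frac4\delta\osc_\delta v\quad\text{almost everywhere}.
\]
So $\cG v=|u|^{p-1}u$ is a smoothing, and H\"older's inequality gives
\[
\sum_j\|\partial_j\cG v\|_1\le\frac{4p}\delta\|u\|_p^{p-1}\|\osc_\delta v\|_p.
\]

Let $f,v$ be as in Proposition \ref{bu.prop}, and put
$b=d\delta\rho^{1/d}/(32p)$. Then $\|\osc_\delta v\|_p\ge b\|u\|_p$. On the other
hand, $\osc_\delta v\le\osc_\delta f+2(f-v)^\sharp$, so \eqref{cond.osc} yields
$\|\osc_\delta v\|_p\le(r+3\varepsilon)\|v\|_p$. With \eqref{osc.1} we get
\[
r+3\varepsilon\ge b\Big(1-\frac2\pi(r+3\varepsilon)\Big).
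\]
Let $\varepsilon\to0$. Since $r\le1$, we obtain $b\le3r$, which is
\eqref{osc.eq}.
\end{proof}

\section{Oversampling forced by the kernel conditions}\label{kernel.sec}

In this section we bound $r_1$ and $r_0(\delta)$ from below. The bounds apply to
every idempotent with a given range, Hermitian or not. They therefore limit what
can be gained from the free choice of the kernel discussed in
\cite[Remark 2.1]{ns}.

\begin{thm}\label{kernel.tm}
Every admissible kernel on $\Rd$ satisfies
\begin{equation}\label{kernel.eq}
r_1\ge(4/3)^{d/2}\quad\text{and}\quad
r_0(\delta)\ge2d\,(4/3)^{(d-2)/2}\,\delta\,\|K\|_\infty^{1/d}
\end{equation}
for all $\delta>0$. Conversely, for each $\varepsilon>0$ there is $C_\varepsilon$
with the following property. For every $d$ there is a Hermitian admissible
kernel, in general complex, with $\rho=1$ and
\begin{equation}\label{kernel.upper}
r_1\le(2+\varepsilon)^{\lceil d/2\rceil},\qquad
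r_0(\delta)\le C_\varepsilon\,d\,(2+\varepsilon)^{\lceil d/2\rceil}\,\delta
\quad\text{for }0<\delta\le1/C_\varepsilon.
\end{equation}
\end{thm}

\begin{cor}\label{kernel.cor}
Let $\Omega_d$ and $\Omega_d^F$ be the infima of the oversampling factor over all
admissible kernels on $\Rd$ and all gaps satisfying \eqref{cond.main} and
\eqref{cond.frame}, respectively. Then
\begin{align*}
(2d)^d(4/3)^{d(d-2)/2}&\le\Omega_d\le2^{d^2/2+o(d^2)},\\
(4d)^d(4/3)^{d(d-1)}&\le\Omega_d^F\le2^{d^2+o(d^2)}.
\end{align*}
\end{cor}

Comparison with Corollary \ref{osc.cor} shows that Theorem 2.3 of \cite{ns}
permits far less oversampling in high dimensions than Theorem 2.1 of that paper.

\begin{rem}
Our proof uses idempotency only through $k\le k*k$. (The opposite inequality is
studied in \cite{cjll}.) For this inequality the base $4/3$ is optimal. Indeed,
let $B$ be the Euclidean unit ball. The function $k=\chi_B/|B\cap(B+e_1)|$
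satisfies $k\le k*k$. Inscribing a double cone in $B\cap(B+e_1)$ shows that
$\|k\|_1\le2d(4/3)^{(d-1)/2}$. We do not know whether every admissible kernel
satisfies $r_1\ge2^{d/2}$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{kernel.tm}]
The identity in \eqref{adm} gives $k\le k*k$. Let $M=\|k\|_\infty=\|K\|_\infty$.
The sharp Young inequality \cite{beckner, bl} states, for the exponents that we
need, that
\[
\|F*G\|_{L^3(\Rd)}\le(3/4)^{d/2}\|F\|_{3/2}\|G\|_{3/2}.
\]
Together with H\"older's inequality it gives
\begin{equation}\label{kernel.1}
\|k\|_3\le(3/4)^{d/2}\|k\|_{3/2}^2,\qquad M\le\|k\|_3\|k\|_{3/2}.
\end{equation}
The function $\nu(t)=\log\|k\|_{1/t}-(1-t)\log M$ is convex on $[0,1]$. Put
$a=\nu(1/3)$, $b=\nu(2/3)$ and $c=\frac d2\log\frac43$. Then \eqref{kernel.1}
says that $2b-a\ge c$ and $a+b\ge0$, whence $3b\ge c$. For $2/3\le t\le1$,
convexity yields
\[
\nu(t)\ge b+(3t-2)(b-a)=(3t-2)(2b-a)+3(1-t)b\ge(2t-1)c.
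\]
Taking $t=1$ proves the bound for $r_1$. Taking $t=1-1/d$ gives, for $d\ge3$,
\begin{equation}\label{kernel.2}
\|k\|_{d/(d-1)}\ge(4/3)^{(d-2)/2}M^{1/d}.
\end{equation}
This also holds for $d=2$, because $M\le\|k\|_2^2$, and it is trivial for $d=1$.

For $0<s<M$ the set $U_s=\{k>s\}$ is open, nonempty and of finite measure, and
$\{k_\delta^+>s\}=U_s+Q_{2\delta}$. By the Brunn--Minkowski inequality,
\[
|U_s+Q_{2\delta}|\ge(|U_s|^{1/d}+2\delta)^d\ge|U_s|+2d\delta|U_s|^{1-1/d}.
\]
Now \eqref{kplus} and Minkowski's integral inequality give
\[
r_0(\delta)\ge\int_{\Rd}(k_\delta^+-k)\ge2d\delta\int_0^M|U_s|^{1-1/d}ds
\ge2d\delta\,\|k\|_{d/(d-1)}.
\]
With \eqref{kernel.2} this proves \eqref{kernel.eq}. The kernels satisfying
\eqref{kernel.upper} are constructed in Example \ref{fock.ex}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{kernel.cor}]
We have $\rho\le\|K\|_\infty$, and \eqref{cond.frame} implies
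$2r_1r_0(\delta)<1$. The lower bounds thus follow from \eqref{kernel.eq}. Put
$N=(2+\varepsilon)^{\lceil d/2\rceil}$. The kernel in \eqref{kernel.upper}
satisfies \eqref{cond.main} with $\delta=(2C_\varepsilon dN)^{-1}$, and
\eqref{cond.frame} with $\delta=(4C_\varepsilon dN^2)^{-1}$. Since $\varepsilon$
is arbitrary, the upper bounds follow.
\end{proof}

\section{The sampling threshold and the rate of the iterative algorithm}
\label{threshold.sec}

We now find the exact threshold for $r_0(\delta)$ in each dimension. Given
$\Gamma$ and a partition of unity as in \eqref{Ap}, put
$PF=\sum_\gamma F(\gamma)Tu_\gamma$. Applied to the samples of $f\in V$, the
approximation-projection algorithm is
\begin{equation}\label{ap}
f_0=Pf,\qquad f_n=f_0+f_{n-1}-Pf_{n-1}\quad(n\ge1).
\end{equation}
Under \eqref{cond.main}, its error is $O(r_0(\delta)^n)$ by
\cite[Theorem 3.1]{ns}.

\begin{thm}\label{threshold.tm}
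Let $d\ge1$ and $1\le p\le\infty$.
\begin{itemize}
\item[(i)] If $K$ is admissible and $r_0(\delta)\le1$, then for every relatively
separated set $\Gamma$ with gap $\delta$ the norms $\|f\|_p$ and
$\|(f(\gamma))_{\gamma\in\Gamma}\|_{\ell^p}$ are equivalent on $V$.
\item[(ii)] Let $0<\sigma\le1$ and $\varepsilon>0$. There are a real,
non-symmetric admissible kernel, a number $\delta>0$ with
$r_0(\delta)<\sigma+\varepsilon$, and a nonzero $f\in V$ with the following
property. For $\Gamma=\delta\Zd$, with $u_\gamma$ the indicators of the half-open
cubes of side $\delta$ centered at $\gamma$, the iterates \eqref{ap} satisfy
$\|f-f_n\|_p\ge c\sigma^n$ for some $c>0$ and all $n$. If $\sigma=1$, then $f$
vanishes on $\Gamma$.
\end{itemize}
\end{thm}

\begin{proof}
(i) By \cite[Theorem 2.1]{ns} we may assume that $h=h_\delta$ has integral $1$.
The upper estimate for the samples follows from relative separation and the
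inequality $|f(\gamma)|\le|f|+h*|f|$ on $\gamma+Q_\delta$.

For the lower estimate, choose $0<\eta\le\delta$ with $\|h_\eta\|_1\le1/2$, and
put $E=\Gamma+Q_\eta$. Let $\gamma(x)$ be a measurable choice of a point of
$\Gamma$ nearest to $x$ in the maximum norm. From $f=Tf$ we get
\[
|f|\le|f\circ\gamma|+H|f|,\qquad\text{where }
HF=h*F-\chi_E\cdot\big((h-h_\eta)*F\big).
\]
Note that $0\le HF\le h*F$ for $F\ge0$. Since $h$ is lower semicontinuous and
nonzero, some convolution power $h^{*n}$ is at least $c_0>0$ on a cube of side
$2\delta$. Every such cube contains a cube $\gamma+Q_\eta$. Hence every translate
of $h^{*n}$, and of its reflection, has integral at least $c_0\eta^d$ over $E$.

The operator $JF=h^{*n}*H(h^{*n}*F)$ has a nonnegative kernel. By the preceding
observation and $\|h-h_\eta\|_1\ge1/2$, its row and column integrals are at most
$1-c_0\eta^d/2$. Iterating the inequality for $|f|$ gives
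\[
\|f\|_p\le(2n+1)\|f\circ\gamma\|_p+(1-c_0\eta^d/2)\|f\|_p.
\]
Finally, $\|f\circ\gamma\|_p\le\delta^{d/p}\|(f(\gamma))\|_{\ell^p}$.

\smallskip
(ii) We use the Fourier transform $\hat F(\xi)=\int F(x)e^{-2\pi ix\cdot\xi}dx$.
Let $\phi$ be a tensor product of Meyer scaling functions \cite{meyer}. It is a
real Schwartz function with orthonormal integer shifts, $\hat\phi=1$ on
$Q_{2/3}$, and $\supp\hat\phi\subset Q_{4/3}$. Let $T_0$ be the orthogonal
projection with kernel $K_0(x,y)=\sum_n\phi(x-n)\phi(y-n)$. It fixes functions
with spectrum in $Q_{2/3}$ and annihilates those with spectrum outside $Q_{4/3}$.

Fix $0<\eta<1$ with $\sigma(1+\eta)^2<\sigma+\varepsilon$. Choose a real even
Schwartz function $\varphi$ with $\supp\hat\varphi\subset Q_{2/3}$,
$\hat\varphi=1$ near $0$, and $\|\varphi\|_1\le1+\eta$. For instance, take
$\hat\varphi=a*b/\int b$, where $a,b\in C_c^\infty(Q_{1/3})$ are even, take
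values in $[0,1]$, are close to $\chi_{Q_{1/4}}$ in $L^1$, and $a=1$ near
$\supp b$. Then $\|\varphi\|_1\le\|a\|_2\|b\|_2/\int b$ is close to $1$. Choose
also a trigonometric polynomial $m$ of period $1$ with mean zero, $m(0)=1$ and
$-\eta\le m\le1$. One can take $(F_N-1)/(N-1)$, where $F_N$ is a Fej\'er kernel
with $F_N(0)=N$ large. For $0<\delta<1$ define
\[
K(x,y)=K_0(x,y)-\sigma\,m(x_1/\delta)\,\varphi(x-y).
\]

Convolution with $\varphi$ is unchanged by composition with $T_0$ on either side.
Moreover, the spectrum of $m(x_1/\delta)(\varphi*F)$ lies in
$\{|\xi_1|>2/3\}$. Therefore $TT_0=T$ and $T_0T=T_0$, and so $T^2=TT_0T=T$. The
kernel and its gradient decay rapidly off the diagonal, so $K$ is admissible.
Since $|m|\le1$ and any two values of $m$ differ by at most $1+\eta$,
\[
r_0(\delta)\le\sigma(1+\eta)\|\varphi\|_1+C\delta,
\]
where $C$ depends only on $\phi$ and $\varphi$. We fix $\delta$ so small that
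$r_0(\delta)<\sigma+\varepsilon$.

Let $g\ne0$ be a Schwartz function such that $\hat g$ is even, nonnegative and
supported where $\hat\varphi=1$. Put $f=Tg=(1-\sigma m(x_1/\delta))g$. Then
$f\ne0$, and $f(\gamma)=(1-\sigma)g(\gamma)$ on $\Gamma$, which proves the last
assertion. The Fourier transform of $\sum_\gamma g(\gamma)u_\gamma$ is
\[
s(\xi)\sum_{n\in\Zd}\hat g(\xi-n/\delta),\qquad
s(\xi)=\prod_{j=1}^d\frac{\sin\pi\delta\xi_j}{\pi\delta\xi_j},
\]
and $T_0$ retains only the term $n=0$. As $T=TT_0$, induction gives
\[
f-f_n=Tg_n,\qquad
\hat g_n=\big(1-(1-\sigma)s\big)^{n+1}\hat g\ge\sigma^{n+1}\hat g.
\]
Since $g_n=T_0(f-f_n)$, we conclude that
\[
0<\sigma^{n+1}g(0)\le g_n(0)\le\|K_0(0,\cdot)\|_{p/(p-1)}\|f-f_n\|_p.\qedhere
\]
\end{proof}

\appendix
\section{Degrees of freedom and examples}

\subsection{Counting concentrated signals}
The following is a version of Landau's eigenvalue count \cite{landau} for
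idempotents that need not be Hermitian.

\begin{lem}\label{count.lem}
Let $K$ be admissible and $\rho'<\rho$. There are arbitrarily large cubes $Q$ and
finite-dimensional spaces $X\subset L^2(Q)$ such that $\dim X\ge\rho'|Q|$ and
$\|Tg\|_2\ge\|g\|_2/2$ for $g\in X$. If $K$ is real, the same holds over the real
scalars.
\end{lem}

\begin{proof}
Let $\chi$ be multiplication by $\chi_Q$, and put $Y=\chi T\chi$. The estimates
below are uniform in the position of $Q$ as $|Q|\to\infty$. In the
Hilbert--Schmidt norm, $\|Y\|_{HS}^2\le\|k\|_2^2|Q|$, while the squared norms of
$(1-\chi)T\chi$ and $\chi T(1-\chi)$ are at most
\[
\int_{\Rd}k(u)^2\,|Q\setminus(Q+u)|\,du=o(|Q|).
\]
Since $Y-Y^2=\chi T(1-\chi)T\chi$, it follows from \eqref{adm} that
\[
\|Y-Y^2\|_{HS}=o(|Q|^{1/2}),\qquad \tr Y^2=\int_QK(x,x)\,dx+o(|Q|).
\]

Let $X$ be spanned by the right singular vectors of $Y$ with singular values
greater than $1/2$. Then $\|Tg\|_2\ge\|g\|_2/2$ on $X$, and $n=\dim X=O(|Q|)$.
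Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $X^\perp$ and
$(YX)^\perp$. The operator $E=Y\Pi=\Pi'Y$ has norm at most $1/2$, and
\[
E=\Pi'(Y-Y^2)\Pi+E^2.
\]
Hence $\|E\|_{HS}\le2\|Y-Y^2\|_{HS}=o(|Q|^{1/2})$. The operator $Z=Y-E$ has rank
$n$, and it satisfies $\|Z-Z^2\|_{HS}=o(|Q|^{1/2})$ and
$\tr Z^2=\tr Y^2+o(|Q|)$. Apply the inequality $|\mu|^2\le1+2|\mu-\mu^2|$ to its
nonzero eigenvalues. By Schur's inequality for the eigenvalues of $Z-Z^2$,
\[
|\tr Z^2|\le n+2\sqrt n\,\|Z-Z^2\|_{HS}=n+o(|Q|).
\]
Thus $n\ge|\int_QK(x,x)dx|-o(|Q|)$, and \eqref{rho} gives the result. For real
$K$, the singular vectors may be taken real.
\end{proof}

\subsection{Examples}
The first example completes Theorems \ref{stab.tm} and \ref{osc.tm}, and the
second completes Theorem \ref{kernel.tm}.

\begin{ex}\label{plateau.ex}
Let $0<w\le1/4$ and
\[
\phi(x)=\min\big(1,\max(0,(1-w-2|x|_\infty)/w)\big).
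\]
Then $\phi=1$ on $Q_{1-2w}$ and $\phi=0$ off $Q_{1-w}$. Choose a continuous
$\psi$ supported in $Q_{1-2w}$ with $\int\psi=1$ and
$0\le\psi\le2(1-2w)^{-d}$. The kernel
\[
K(x,y)=\sum_{n\in\Zd}\phi(x-n)\psi(y-n)
\]
is real and admissible, with $\rho=1$. The signals are
$f=\sum_nc_n\phi(\cdot-n)$ with $c\in\ell^p$, and $\|f\|_p\le\|c\|_{\ell^p}$.

Let $\delta<1-2w$. If $x\in n+Q_{1-2w-\delta}$ and $u_\gamma(x)>0$, then
$f(\gamma)=c_n$. Therefore
\[
A_p(\delta)\ge(1-2w-\delta)^{d/p}.
\]
For $\delta\le1/2$ we have $1-\delta>e^{-2\delta}$, so
$A_p(\delta)\ge e^{-2d\delta/p}$ when $w$ is small.

Next let $p\le d$, $w=p/(4d)$ and $\delta=w/6$. The function $\osc_\delta\phi$ is
at most $\delta/w=1/6$ and is supported in the interior of $Q_1$. The function
$\omega$ in \eqref{cond.schur} is $\sum_n\osc_\delta\phi(x-n)\psi(y-n)$. So the
left side of \eqref{cond.schur} is at most
\[
\tfrac16\big(2(1-2w)^{-d}\big)^{1/p}\le\tfrac13e^{4wd/p}=e/3<1.
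\]
\end{ex}

\begin{ex}\label{fock.ex}
The Fock space kernel on $\RR^2$, which is extremal for Lieb's inequality, has
$r_1=2$. It is not admissible, because its phase is not uniformly continuous. We
correct this by changing the phase strip by strip.

Let $0<\eta<1/3$. Let $0\le b\le1$ be a smooth function of period $1$ that
vanishes near $\ZZ$ and equals $1$ at distance at least $\eta$ from $\ZZ$. Put
$g(t)=2^{1/4}e^{-\pi t^2}$ and $N(\xi)=\int_\RR b(t)^2g(t-\xi)^2dt$. The $n$-th
Fourier coefficient of the periodic function $1-N$ is at most
$2\eta e^{-\pi n^2/2}$ in modulus, and these bounds sum to at most $3\eta$. Hence
\[
1/N(\xi)=\sum_{n\in\ZZ}c_ne^{2\pi in\xi},\qquad\sum_n|c_n|\le(1-3\eta)^{-1}.
\]
With $e(x)=e^{-2\pi i\lfloor x_1\rfloor x_2}$, define on $\RR^2\times\RR^2$
\[
K_2(x,y)=e(x)\overline{e(y)}\,b(x_1)b(y_1)
\int_\RR\frac{g(x_1-\xi)g(y_1-\xi)}{N(\xi)}e^{2\pi i\xi(x_2-y_2)}d\xi.
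\]
Remove the unimodular factors $e(x)\overline{e(y)}$ and take the Fourier
transform in $x_2$. At frequency $\xi$ the operator becomes the orthogonal
projection onto the span of $b\,g(\cdot-\xi)$. Thus $K_2$ is Hermitian and
idempotent. Its diagonal has period $1$ in $x_1$, does not depend on $x_2$, and
has mean $\int_0^1N(\xi)/N(\xi)\,d\xi=1$.

Evaluating the Gaussian integrals gives
\[
K_2(x,y)=b(x_1)b(y_1)\sum_nc_n\,e^{-\pi|x-y+ne_2|^2/2}\,e^{i\Theta_n(x,y)},
\]
where $e_2=(0,1)$ and
\[
\Theta_n=\pi(x_1+y_1)(x_2-y_2+n)-2\pi\lfloor x_1\rfloor x_2
+2\pi\lfloor y_1\rfloor y_2.
\]
Hence $r_1\le2/(1-3\eta)$. Where $b(x_1)b(y_1)\ne0$, the gradient of $\Theta_n$
is $O(1+|x-y+ne_2|)$. So $K_2$ is continuously differentiable, and the mean value
theorem gives $r_0(\delta)\le C\delta$ for $\delta\le1$, with $C$ depending
on $b$.

On $\RR\times\RR$, let $K_1(x,y)=b(x)b(y)/\int_0^1b^2$ if
$\lfloor x\rfloor=\lfloor y\rfloor$, and $K_1(x,y)=0$ otherwise. This kernel is
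also Hermitian and idempotent. Its diagonal has mean $1$, and it satisfies the
same bounds for $r_1$ and $r_0(\delta)$.

Choose $\eta$ with $2/(1-3\eta)\le2+\varepsilon/2$. Let $K$ be the tensor product
of $\lfloor d/2\rfloor$ copies of $K_2$ and, if $d$ is odd, one copy of $K_1$.
There are $n=\lceil d/2\rceil$ factors, so $\rho=1$ and
$r_1\le(2+\varepsilon/2)^n$. Expanding the increment of a product gives, for
$\delta\le\min(1,\varepsilon/(2C))$,
\[
r_0(\delta)\le(2+\varepsilon/2+C\delta)^n-(2+\varepsilon/2)^n
\le nC\delta\,(2+\varepsilon)^{n-1}.
\]
This proves \eqref{kernel.upper}.
\end{ex}

\begin{thebibliography}{99}

\bibitem{agh} B. Adcock, M. Gataric and A. C. Hansen, Weighted frames of
exponentials and stable recovery of multidimensional functions from nonuniform
Fourier samples, \emph{Appl. Comput. Harmon. Anal.} 42 (2017), 508--535.

\bibitem{af98} A. Aldroubi and H. Feichtinger, Exact iterative reconstruction
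algorithm for multivariate irregularly sampled functions in spline-like spaces:
the $L^p$-theory, \emph{Proc. Amer. Math. Soc.} 126 (1998), 2677--2686.

\bibitem{beckner} W. Beckner, Inequalities in Fourier analysis,
\emph{Ann. of Math.} 102 (1975), 159--182.

\bibitem{beurling} A. Beurling, Local harmonic analysis with some applications to
differential operators, in \emph{Some Recent Advances in the Basic Sciences},
Vol. 1, Yeshiva University, 1966, 109--125.

\bibitem{bg} J. Bourgain and M. Gromov, Estimates of Bernstein widths of Sobolev
spaces, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in
Math. 1376, Springer, 1989, 176--185.

\bibitem{bvv} M. Bownik and J. T. van Velthoven, Frame redundancy and Beurling
density, arXiv:2509.11887.

\bibitem{bl} H. J. Brascamp and E. H. Lieb, Best constants in Young's inequality,
its converse, and its generalization to more than three functions,
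\emph{Adv. Math.} 20 (1976), 151--173.

\bibitem{cjll} E. A. Carlen, I. Jauslin, E. H. Lieb and M. P. Loss, On the
convolution inequality $f\ge f\star f$, \emph{Int. Math. Res. Not.} (2021).

\bibitem{cjs} C. Cheng, Y. Jiang and Q. Sun, Sampling and Galerkin reconstruction
in reproducing kernel spaces, arXiv:1410.1828.

\bibitem{fg89} H. G. Feichtinger and K. Gr\"ochenig, Banach spaces related to
integrable group representations and their atomic decompositions, I,
\emph{J. Funct. Anal.} 86 (1989), 307--340.

\bibitem{fr05} M. Fornasier and H. Rauhut, Continuous frames, function spaces,
and the discretization problem, \emph{J. Fourier Anal. Appl.} 11 (2005),
245--287.

\bibitem{fournier} J. J. F. Fournier, Sharpness in Young's inequality for
convolution, \emph{Pacific J. Math.} 72 (1977), 383--397.

\bibitem{fghkr} H. F\"uhr, K. Gr\"ochenig, A. Haimi, A. Klotz and J. L. Romero,
Density of sampling and interpolation in reproducing kernel Hilbert spaces,
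\emph{J. London Math. Soc.} 96 (2017), 663--686.

\bibitem{groch92} K. Gr\"ochenig, Reconstruction algorithms in irregular
sampling, \emph{Math. Comp.} 59 (1992), 181--194.

\bibitem{gromov} M. Gromov, Dimension, non-linear spectra and width, in
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317,
Springer, 1988, 132--184.

\bibitem{landau} H. J. Landau, Necessary density conditions for sampling and
interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{lsx} Y. Li, Q. Sun and J. Xian, Random sampling and reconstruction of
concentrated signals in a reproducing kernel space, arXiv:2006.09609.

\bibitem{lieb} E. H. Lieb, Integral bounds for radar ambiguity functions and
Wigner distributions, \emph{J. Math. Phys.} 31 (1990), 594--599.

\bibitem{meyer} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University
Press, 1992.

\bibitem{ns} M. Z. Nashed and Q. Sun, Sampling and reconstruction of signals in a
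reproducing kernel subspace of $L^p(\Rd)$, \emph{J. Funct. Anal.} 258 (2010),
2422--2452; arXiv:0911.0844.

\bibitem{ps} D. Patel and S. Sampath, Random sampling in reproducing kernel
subspaces of $L^p(\RR^n)$, arXiv:1909.13613.

\bibitem{sjostrand} J. Sj\"ostrand, Wiener type algebras of pseudodifferential
operators, \emph{S\'eminaire \'Equations aux D\'eriv\'ees Partielles},
\'Ecole Polytechnique, 1994--1995, Exp. IV.

\end{thebibliography}

\end{document}
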